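# Almost-Global Stability of Barometer-Aided Attitude Estimation via a Linear Quaternion Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyoba Tchonkeu, Berkane and Hamel estimate the attitude of an accelerating vehicle with a barometer-driven Riccati observer followed by a complementary filter on $\mathrm{SO}(3)$. Their main theorem asserts almost-global asymptotic stability (AGAS) of this cascade. Its proof rests on the theory of almost-global input-to-state stability.

This paper gives an elementary, self-contained proof. The attitude error is represented exactly by an unnormalized quaternion that solves a linear differential equation, even while the tilt estimate is wrong. Two estimates for this equation give the whole theorem. They also identify the exceptional initial attitudes as a rotated copy of the set of half-turns. The assumptions are noise-free measurements, bounded continuous inertial signals, uniform observability, positive gains, and a nonvertical magnetic field. The original statement does not exclude a zero magnetic gain or a vertical field, but its conclusion fails in both cases.

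## I. Introduction

An accelerometer does not reveal the vertical direction while a vehicle maneuvers. A common remedy is to estimate that direction with an additional sensor and pass the estimate to the complementary filter of Mahony, Hamel and Pflimlin [1]. Nyoba Tchonkeu, Berkane and Hamel [2], [3] do this with a barometer. Their main result [3, Theorem 1] states that the cascade is AGAS under uniform observability. The difficulty is to show that the transient of the first stage cannot steer a set of initial attitudes of positive measure toward the unstable equilibria of the second.

The proof in [3] handles this in three steps. It quotes the stability analysis of the unperturbed filter, deduces almost-global input-to-state stability from a theorem of Angeli and Praly [4], and applies a cascade theorem of Angeli [5]. Wang and Tayebi [6] took the same route for a velocity-aided observer. The theorem in [4] concerns isolated equilibria, and the alternative cascade theorem of Welde, Kvalheim and Kumar [7] requires hyperbolic ones. Neither property holds for every choice of positive gains.

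Two direct arguments are closer to ours. Berkane and Tayebi [8, Theorem 1] showed that the Rodrigues vector of the attitude error obeys a linear equation when the filter's inputs are exact and the error is not a half-turn. Bouazza, Berkane and Hamel [9, Theorem 1] allow a decaying input error, but treat only the tilt on $\mathbb S^2$. They combine a Lyapunov function, Barbalat's lemma and a comparison of two solutions. Like them, we fix the initial error of the first stage and finish with Fubini's theorem.

Our starting point is that the linearity found in [8] survives *arbitrary* errors in the input vectors if the Rodrigues vector is replaced by an unnormalized quaternion. This representation also includes the half-turns. The cascade then becomes a constant linear system with an integrable perturbation, and a single linear functional of the initial quaternion decides where each solution goes.

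The ingredients are classical. The quaternion map $q\mapsto bqr$ used below underlies Davenport's $q$-method (see [10]), and Mitikiri and Mohseni [11] relate it to the correction term of the complementary filter. The gradient flow of a Rayleigh quotient is known to be a normalized linear flow [12]. Our perturbation estimate is an elementary case of asymptotic integration in the style of Levinson [13]. The contribution is to combine these ideas into a short proof of [3, Theorem 1] that invokes none of the stability results above. We also prove the convergence of the Riccati stage. The separate one-stage observer of [3] is not considered.

Section II fixes notation, Section III recalls the observer, and Section IV states the results. Section V concludes. The proofs are in the appendices, with that of the main theorem in Appendix B.

## II. Preliminary Material

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $e_1,e_2,e_3$ for the standard basis of $\mathbb R^3$. For $r,y\in\mathbb R^3$, set $r^\times y=r\times y$ and $\bar\Pi_r=|r|^2I_3-rr^\top$.

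A quaternion is a sum $q=s+v$ of a scalar $s=\operatorname{Re}q$ and a vector $v=\operatorname{Im}q\in\mathbb R^3$. The norm is multiplicative, and vectors multiply by the rule $ry=-r^\top y+r\times y$. The formula $\rho(q)y=qyq^{-1}$ defines a homomorphism from the nonzero quaternions onto $\mathrm{SO}(3)$. The rotation angle $\varphi\in[0,\pi]$ of $\rho(q)$ satisfies

$$\cos(\varphi/2)=|s|/|q|,\qquad \sin(\varphi/2)=|v|/|q|. \tag{1}$$

In particular, $s=0$ describes the set of half-turns

$$\mathcal H=\{U\operatorname{diag}(1,-1,-1)U^\top: U\in\mathrm{SO}(3)\}.$$

This is a compact surface in $\mathrm{SO}(3)$, so it has measure zero. Differentiating $qyq^{-1}$ gives the usual kinematic identity, which does not require $|q|=1$:

$$\frac{d}{dt}\rho(q)=\rho(q)\big(2\operatorname{Im}(q^{-1}\dot q)\big)^\times. \tag{2}$$

A pair $(A(t),C)$, with transition matrix $\Phi$, is *uniformly observable* if there are $\delta,\mu>0$ such that

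$$\frac1\delta\int_t^{t+\delta}|C\Phi(\tau,t)\xi|^2\,d\tau\ge\mu|\xi|^2\qquad\text{for all }t\ge0\text{ and all }\xi. \tag{3}$$

An equilibrium is *AGAS* if it is Lyapunov stable and attracts every initial condition outside a set of measure zero. Convergence to a set means that the distance to it tends to zero.

## III. Problem Description

The attitude $R\in\mathrm{SO}(3)$ and altitude $h$ of the vehicle obey

$$\dot R=R\omega^\times,\qquad \ddot h=g+e_3^\top Ra,$$

where $g$ is the gravity constant. As in [3], the angular velocity $\omega$ and specific acceleration $a$ are **continuous and bounded throughout**, and the stability analysis is noise-free. The sensors provide $\omega$, $a$, $h$ and $m_{\mathcal B}=R^\top m_{\mathcal I}$, where $m_{\mathcal I}$ is a known unit vector.

With the tilt $z=R^\top e_3$, the state $x=(h,\dot h,z)\in\mathbb R^5$ satisfies $\dot x=Ax+Bg$ and $h=Cx$, where

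$$A(t)=\begin{bmatrix}0&1&0\\0&0&a^\top\\0&0&-\omega^\times\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\\0_{3\times1}\end{bmatrix},\qquad C=\begin{bmatrix}1&0&0_{1\times3}\end{bmatrix}.$$

The first stage of the observer in [3] is

$$\begin{aligned}
\dot{\hat x}&=A\hat x+Bg+PC^\top Q^{-1}(h-C\hat x),\\
\dot P&=AP+PA^\top-PC^\top Q^{-1}CP+S,
\end{aligned} \tag{4}$$

where $Q>0$ is a scalar and $S$, $P(0)$ are symmetric positive definite. Let $\hat z$ denote the last three components of $\hat x$, and put $\bar m_{\mathcal I}=\bar\Pi_{e_3}m_{\mathcal I}$ and $\bar m_{\mathcal B}=\bar\Pi_{\hat z}m_{\mathcal B}$. The second stage is

$$\dot{\hat R}=\hat R\omega^\times-\sigma^\times\hat R,\qquad
\sigma=k_z\,e_3\times\hat R\hat z+k_m\,\bar m_{\mathcal I}\times\hat R\bar m_{\mathcal B}, \tag{5}$$

with $\hat R(0)\in\mathrm{SO}(3)$.

We fix the true trajectory and the design parameters, including $P(0)$. The task is to describe the errors $\tilde R=R\hat R^\top$ and $\tilde x=x-\hat x$ for all initial values in $\mathrm{SO}(3)\times\mathbb R^5$.

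## IV. Stability of the Two-Stage Observer

### A. Tilt and Altitude Error

**Lemma 1.** *If $(A,C)$ is uniformly observable, then the solution of (4) exists for all $t\ge0$. There are $c,\beta>0$, independent of $\hat x(0)$, such that*

$$|\tilde x(t)|\le c\,e^{-\beta(t-t_0)}|\tilde x(t_0)|\qquad(t\ge t_0\ge0).$$

*Proof.* See Appendix A.

This is the classical stability property of the Kalman–Bucy filter [14], which [3] quotes from [15]. We prove it only to keep the paper self-contained.

### B. Full Attitude Error

**Theorem 1.** *Consider the observer (4)–(5). Suppose that $(A,C)$ is uniformly observable, that $k_z,k_m>0$, and that $m_{\mathcal I}$ is not collinear with $e_3$. Let*

$$\mathcal E_s=\{(I_3,0)\},\qquad \mathcal E_u=\mathcal H\times\{0\}.$$

*(i) Every solution $(\tilde R,\tilde x)$ converges to $\mathcal E_s\cup\mathcal E_u$. More precisely, for each $\tilde x(0)$ there is a rotation $R_*$ such that the solution converges to $\mathcal E_u$ if $\tilde R(0)\in R_*\mathcal H$, and converges exponentially to $\mathcal E_s$ otherwise.*

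*(ii) The set $\mathcal E_u$ is unstable.*

*(iii) The equilibrium $\mathcal E_s$ is AGAS. It is also locally exponentially stable, uniformly in the initial time.*

*Proof.* See Appendix B.

Theorem 1 contains every conclusion of [3, Theorem 1]. The description of the exceptional set and the exponential estimates are by-products of the proof.

The formulation in [3] allows $k_m=0$ and does not exclude a vertical magnetic field. In either case, if $\tilde x=0$, every error $\tilde R$ that is a rotation about $e_3$ gives $\sigma=0$ and stays constant, so the conclusion is false. Our two magnetic hypotheses therefore remove only cases in which the theorem cannot hold.

No relation between the gains is needed. In particular, the proof covers $k_z=k_m|\bar m_{\mathcal I}|^2$. In that case the half-turns about all axes in $\operatorname{span}\{e_3,\bar m_{\mathcal I}\}$ form a circle of non-isolated equilibria.

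### C. Observability and Excitation

Uniform observability is a hypothesis of Theorem 1, both here and in [3]. The next lemma plays no part in the proof of the theorem. It allows the hypothesis to be checked from the motion.

**Lemma 2.** *Suppose that $a_{\mathcal I}=Ra$ is uniformly continuous and that, for some $\delta,\bar\mu>0$,*

$$\frac1\delta\int_t^{t+\delta}a_{\mathcal I}a_{\mathcal I}^\top\,d\tau\ge\bar\mu I_3\qquad(t\ge0). \tag{6}$$

*Then $(A,C)$ is uniformly observable.*

*Proof.* See Appendix C.

Since $a$ and $\omega$ are bounded, $a_{\mathcal I}$ is uniformly continuous whenever $a$ is. The criterion appears in [3, Lemma 1] without uniform continuity. An example in Appendix C shows that continuity and boundedness alone do not suffice.

## V. Conclusion

In an unnormalized quaternion, the attitude error equation of the barometer-aided cascade is linear. Under the hypotheses of Theorem 1, the vector part of the quaternion decays and its scalar part converges. The attitude estimate converges to the true attitude exactly when this limit is nonzero, which excludes one hyperplane of initial quaternions. The argument uses only the exponential decay of the tilt error, so it also applies to any other first stage that is independent of $\hat R$ and satisfies the bound in Lemma 1.

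## Appendix A. Proof of Lemma 1

Let $N$ be the maximal solution, necessarily symmetric, of

$$\dot N=-NA-A^\top N+C^\top Q^{-1}C-NSN,\qquad N(0)=P(0)^{-1}. \tag{7}$$

We first bound $N$ below, using its classical minimum-energy interpretation [16]. Fix $t$ in its interval of existence. Let $\xi$ solve $\dot\xi=A\xi+u$ on $[0,t]$, where $u=SN\xi$ and $\xi(t)$ is arbitrary. Differentiating $\xi^\top N\xi$ gives

$$J:=\xi(t)^\top N(t)\xi(t)=\xi(0)^\top N(0)\xi(0)+\int_0^t\big(Q^{-1}|C\xi|^2+u^\top S^{-1}u\big)\,d\tau .$$

Below, $c$ denotes positive constants independent of $t$ and $\xi$. Put $T=\max(0,t-\delta)$. Since $A$ is bounded, variation of constants and the Cauchy–Schwarz inequality give

$$|\xi(\tau)-\Phi(\tau,T)\xi(T)|^2\le cJ\qquad(T\le\tau\le t). \tag{8}$$

If $T=0$, then $|\xi(T)|^2\le cJ$ because $N(0)>0$. If $T>0$, the same bound follows from (3) and (8), since

$$\mu\delta|\xi(T)|^2\le2\int_T^t|C\xi|^2\,d\tau+cJ.$$

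Taking $\tau=t$ in (8) now gives $|\xi(t)|^2\le cJ$. Hence $N(t)\ge\nu I_5$ for a constant $\nu>0$.

Let $\alpha>0$ be the smallest eigenvalue of $S$. By (7),

$$\frac{d}{dt}\operatorname{tr}N\le c(1+\operatorname{tr}N)-\frac\alpha5(\operatorname{tr}N)^2,$$

so $N$ is also bounded above. Thus $N$ exists for all $t\ge0$, and $P=N^{-1}$ solves the Riccati equation in (4).

Finally, $\dot{\tilde x}=(A-PC^\top Q^{-1}C)\tilde x$, so $V=\tilde x^\top N\tilde x$ satisfies

$$\dot V=-Q^{-1}|C\tilde x|^2-\tilde x^\top NSN\tilde x\le-\alpha\nu V.$$

The two bounds on $N$ turn this into the stated estimate. ∎

## Appendix B. Proof of Theorem 1

**Step 1: The error equation is linear.** Fix $\tilde x(0)$. Put $(k_1,k_2)=(k_z,k_m)$ and

$$r_1=e_3,\qquad b_1=R\hat z,\qquad r_2=\bar\Pi_{r_1}m_{\mathcal I},\qquad b_2=R\bar m_{\mathcal B}=\bar\Pi_{b_1}m_{\mathcal I}.$$

The signals $b_i(t)$ do not depend on $\hat R$, and (5) gives

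$$\dot{\tilde R}=\tilde R\sigma^\times,\qquad \sigma=\sum_i k_i\,r_i\times\tilde R^\top b_i. \tag{9}$$

Consider the real-linear quaternion equation

$$\dot q=-\frac12\sum_i k_i\big(b_i\,q\,r_i+|r_i|^2q\big). \tag{10}$$

A nonzero solution exists for all $t\ge0$ and never vanishes. Since $q^{-1}b_iq=\rho(q)^\top b_i$, it satisfies

$$2\operatorname{Im}(q^{-1}\dot q)=\sum_i k_i\,r_i\times\rho(q)^\top b_i.$$

By (2), $\rho(q)$ solves (9). Choosing $q(0)$ with $\rho(q(0))=\tilde R(0)$ therefore gives $\tilde R(t)=\rho(q(t))$ for all $t\ge0$.

**Step 2: Two estimates.** Write $q=s+v$. For a vector $r$, the rules $r^2=-|r|^2$ and $rv+vr=-2r^\top v$ give $rqr+|r|^2q=2\bar\Pi_rv$. Hence (10) reads

$$\dot q=-Lv+\Delta(t)q,\qquad L=\sum_i k_i\bar\Pi_{r_i},\qquad \Delta(t)q=\frac12\sum_i k_i(r_i-b_i)\,q\,r_i.$$

The symmetric matrix $L$ is positive definite, because $v^\top Lv=\sum_i k_i|r_i\times v|^2$ and the vectors $r_1,r_2$ are nonzero and orthogonal. Decrease $\beta$ in Lemma 1 so that $L\ge2\beta I_3$.

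We have $|b_1-r_1|=|\hat z-z|\le|\tilde x|$, and expanding $\bar\Pi_{b_1}$ gives $|b_2-r_2|\le4|\tilde x|+2|\tilde x|^2$. By Lemma 1, there is a constant $c$, independent of the initial errors, such that

$$\|\Delta(t)\|\le\beta\eta\,e^{-\beta t},\qquad \eta:=c\big(|\tilde x(0)|+|\tilde x(0)|^2\big).$$

Since $v^\top Lv\ge0$, we have $\frac{d}{dt}|q|\le\|\Delta\|\,|q|$. Thus $|q(t)|\le e^\eta|q(T)|$ for $t\ge T\ge0$.

Put $\theta=\eta e^\eta$. Integrating $\dot s=\operatorname{Re}(\Delta q)$ gives

$$|s(t)-s(T)|\le\theta e^{-\beta T}|q(T)|\qquad(t\ge T\ge0). \tag{11}$$

Variation of constants in $\dot v=-Lv+\operatorname{Im}(\Delta q)$, with $\|e^{-Lt}\|\le e^{-2\beta t}$, gives

$$|v(t)|\le\big(|v(0)|+\theta|q(0)|\big)e^{-\beta t}. \tag{12}$$

**Step 3: Conclusions.**

*(i)* Since $q$ is bounded, (11) shows that $s(t)$ has a limit $\ell$, and that

$$|\ell-s(T)|\le\theta e^{-\beta T}|q(T)|\qquad(T\ge0). \tag{13}$$

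If $\ell\ne0$, then (12) and (1) show that $\tilde R\to I_3$ exponentially. If $\ell=0$, then (13) says that $|s(T)|/|q(T)|\to0$, so $\tilde R\to\mathcal H$ by (1). In both cases $\tilde x\to0$ exponentially.

Because (10) is linear, $\ell$ is a linear functional of $q(0)$. It is not identically zero: choose $T$ with $\theta e^{-\beta T}<1$ and apply (13) to the solution with $q(T)=1$. We may therefore write $\ell=\operatorname{Re}(q_*^{-1}q(0))$ for some nonzero quaternion $q_*$. By (1), $\ell=0$ exactly when $\tilde R(0)\in R_*\mathcal H$, where $R_*=\rho(q_*)$.

*(ii)* If $\tilde x(0)=0$, then $\theta=0$ and $\ell=s(0)$. Every solution with $\tilde x(0)=0$ and $\tilde R(0)\notin\mathcal H$ thus converges to $\mathcal E_s$. Such solutions start arbitrarily close to any point of $\mathcal E_u$, so $\mathcal E_u$ is unstable.

*(iii)* Normalize $|q(0)|=1$, and let $\varphi(t)$ be the rotation angle of $\tilde R(t)$. By (1), (12), and (11) with $T=0$,

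$$\tan\frac{\varphi(t)}2\le\frac{\sin(\varphi(0)/2)+\theta}{\cos(\varphi(0)/2)-\theta}\,e^{-\beta t}$$

whenever the denominator is positive. Since $\theta=O(|\tilde x(0)|)$ near zero, this bound and Lemma 1 prove local exponential stability. The constants are the same for any initial time, because those of Lemma 1 are.

The initial conditions not attracted to $\mathcal E_s$ form a Borel set, by continuous dependence on initial data. By (i), its section at each $\tilde x(0)$ is a null set $R_*\mathcal H$. By Fubini's theorem the whole set has measure zero, and so $\mathcal E_s$ is AGAS. ∎

## Appendix C. Proof of Lemma 2

The solutions of $\dot\xi=A\xi$ have the form $\xi=(f,\dot f,R^\top d)$, where $d\in\mathbb R^3$ is constant and $\ddot f=a_{\mathcal I}^\top d$. Their output is $C\xi=f$.

As in [3], we argue by contradiction. If (3) fails for the window $\delta$ of (6), there are times $t_n$ and solutions $(f_n,d_n)$ with

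$$|(f_n(t_n),\dot f_n(t_n),d_n)|=1,\qquad \int_0^\delta f_n(t_n+\tau)^2\,d\tau\to0.$$

Pass to a subsequence along which these unit vectors converge to a unit vector $(y_0,y_1,d)$. By the Arzelà–Ascoli theorem, we may also assume that $a_{\mathcal I}(t_n+\cdot)$ converges uniformly on $[0,\delta]$ to a continuous function $a_*$. Then $f_n(t_n+\cdot)$ converges uniformly to the solution of

$$\ddot f=a_*^\top d,\qquad f(0)=y_0,\qquad \dot f(0)=y_1.$$

This limit must vanish identically, so $y_0=y_1=0$ and $a_*^\top d\equiv0$. Passing to the limit in (6) gives $d=0$, a contradiction. ∎

*An example without uniform continuity.* Take $R=I_3$, $\omega=0$ and $a(t)=(\cos t^2,\sin t^2,-g)$. Integration by parts gives

$$\Big|\int_t^{t'}e^{ik\tau^2}d\tau\Big|\le\frac1{kt}\qquad(t'\ge t>0,\ k=1,2).$$

Hence $\int_t^{t+1}aa^\top d\tau$ tends to $\operatorname{diag}(\tfrac12,\tfrac12,g^2)$. This matrix is continuous in $t$. It is also positive definite for each $t$, because the components of $a$ are linearly independent on every interval. Thus (6) holds.

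However, the solution with $f(t)=\dot f(t)=0$ and $d=e_1$ satisfies $|\dot f|\le1/t$ on $[t,\infty)$. For any fixed $\delta$, the left side of (3) at this unit initial state is at most $\delta^2/t^2$. The pair $(A,C)$ is therefore not uniformly observable.
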